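\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}

\begin{document}
\title{A Short Proof of No-Lag Optimality for Qubit Generation under Convex Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A qubit that is requested early decoheres in the buffer, while one that is requested late leaves the transmitter idle. Priyanka, Chatterjee and Kalyani modeled this trade-off by a two-slot queue and gave a condition under which requesting the next qubit with no lag maximizes the reward rate among deterministic lags. Their proof differentiates the reward rate, and it uses convexity of the reward function and a tail assumption on the service and generation times.

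We prove their theorem in a few lines from one observation: a lag $\Delta$ shortens a wait by at most $\Delta$, and only if there was a wait to shorten. The proof covers every non-negative, non-increasing, convex reward and all service and generation times with finite means. It needs no tail assumption and yields a weaker sufficient condition. We also show by example that convexity, which the original proof uses but the original statement omits, cannot be dropped.
\end{abstract}

\begin{IEEEkeywords}
Quantum Communication; Qubit Decoherence; No-Lag Policy
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
Present-day quantum links send uncoded qubits and have room to store very few of them. Since a stored qubit loses fidelity and a new one takes a random time to produce, the timing of generation requests determines how many useful qubits a link delivers.

Priyanka, Chatterjee and Kalyani \cite{PCK} study this question in a queue that holds one job in service and one in waiting. The next job is called $\Delta$ time units after a service begins, and a job with sojourn time $T$ earns $f(T)$. Their main result \cite[Theorem~1]{PCK} is an explicit condition under which the long-run reward rate $G(\Delta)$ is largest at $\Delta=0$.

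The proof in \cite{PCK}, which is the only one we know of, determines the sign of $G'(\Delta)$ at every lag. It uses a lemma on the derivative of the mean wait, differentiation under the expectation, the quotient rule and the Cauchy--Schwarz inequality. The quotient rule produces a factor that grows with $\Delta$, and a tail assumption is brought in to control it. We compare $G(\Delta)$ directly with $G(0)$, so this factor never appears.

One hypothesis needs comment. The proof in \cite{PCK} takes $|f'|$ to be non-increasing. For a differentiable non-increasing $f$ this is exactly convexity, although convexity is not listed in the theorem. We state it explicitly, because the theorem is false without it.

\subsection{Main Contributions}
Our first contribution is a short proof of \cite[Theorem~1]{PCK} for convex rewards (Theorem~\ref{thm:main}). It uses no auxiliary lemma, no derivative of $G$ and no tail assumption. Service and generation times need only have finite means, and they may have atoms.

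Second, the proof passes through a weaker sufficient condition. This condition is also necessary when $f$ is affine on an interval covering the relevant sojourn times. We specialize it to exponential and polynomial rewards.

Finally, we give a non-convex reward that meets the stated hypotheses of \cite{PCK} and for which a positive lag is strictly better than none. We show that our argument extends to non-convex rewards if the mean slope is replaced by a Lipschitz constant.

\subsection{Related Literature}
The model and the formula for $G$ are due to \cite{PCK}. So are two estimates that we reuse: the slope of $f$ is bounded by its slope at the service time, and the wait is bounded by the previous service time.

Optimality of acting without delay has also been studied for the age of information, by Sun et al.\ \cite{Sun17} and by Sun and Cyr \cite[Corollary~1]{SunCyr}. Their model and objective differ from ours, but the latter test likewise compares a marginal quantity with the long-run value of the zero-wait policy. Testing a ratio against a candidate optimal value is standard in fractional programming \cite{Dinkelbach}. Weighing a gain of probability $p$ against a loss of probability $1-p$ is the newsvendor argument, which Weiss \cite{Weiss} applied to waiting and idle time in appointment scheduling. We use these ideas, but no result from these papers.

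\subsection{Organization}
Section~\ref{sec:system} fixes the model. Section~\ref{sec:analysis} contains the proof, its consequences and the counterexample. Section~\ref{sec:numerical} compares the conditions on an example, and Section~\ref{sec:conclusion} concludes.

\section{System Model}
\label{sec:system}
Jobs have i.i.d.\ non-negative service times $\{S_i\}$. A job is called a fixed time $\Delta\ge0$ after its predecessor enters service, and it arrives after a further delay. The delays $\{D_i\}$ are i.i.d., non-negative and independent of the service times. A job with sojourn time $T$ earns $f(T)$, where $f:[0,\infty)\to[0,\infty)$ is non-increasing.

Let $S$ and $D$ be the service time and delay of a typical job, and let $S_{-1}$ be the service time of its predecessor. These three variables are independent. We assume throughout that $0<\EX[D+S]<\infty$. The job waits for a time
\begin{equation}
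\label{eq:W}
W_\Delta=\max(S_{-1}-D-\Delta,\,0),
\end{equation}
and the long-run reward per unit time is
\begin{equation}
\label{eq:G}
G(\Delta)=\frac{\EX[f(S+W_\Delta)]}{\Delta+\EX[D]+\EX[W_\Delta]}.
\end{equation}
This is the function maximized in \cite{PCK}. For completeness, the Appendix derives it from the queue. We write
\[
p=\PR(S_{-1}>D)
\]
for the probability that a job waits when there is no lag.

\section{Analytical Approach}
\label{sec:analysis}
For convex $f$, we denote the right derivative by $f'$. It can be infinite only at $0$, and we use the convention $0\cdot\infty=0$.

\subsection{Convex function $f(T)$ for general service and delay distributions}
After clearing denominators, the condition of \cite[Theorem~1]{PCK} reads
\begin{multline}
\label{eq:PCK}
\EX[D+S+c]\,\sqrt{p\,\EX[f'(S)^2]}\\
\le(1-p)\,\EX[f(S+S_{-1})].
\end{multline}
The March 2026 version of \cite{PCK} has $c=1$, and its proof assumes that $x^2\PR(S-D>x)$ decreases for $x>1$. The revised version takes any $c>0$ (written $\sqrt C$ there) such that
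\begin{equation}
\label{eq:tail}
x^2\,\PR(S-D>x)\le c^2p\quad\text{for all }x>0.
\end{equation}
The following theorem covers both choices of $c$ and makes neither tail assumption.

\begin{theorem}
\label{thm:main}
Let $f$ be non-negative, non-increasing and convex. Then $G$ attains its global maximum at $\Delta=0$ if
\begin{equation}
\label{eq:new}
p\,\EX|f'(S)|\le(1-p)\,G(0).
\end{equation}
In particular, it does so if \eqref{eq:PCK} holds for some $c\ge0$.
\end{theorem}

\begin{proof}
Fix $\Delta\ge0$. By \eqref{eq:W},
\begin{equation}
\label{eq:key}
0\le W_0-W_\Delta\le\Delta\,\mathbf 1(S_{-1}>D).
\end{equation}
By convexity, $f$ falls at rate at most $|f'(S)|$ on $[S,\infty)$, so
\begin{equation}
\label{eq:gain}
f(S+W_\Delta)\le f(S+W_0)+\Delta|f'(S)|\,\mathbf 1(S_{-1}>D).
\end{equation}
Let $R$ and $I$ be the numerator and denominator of \eqref{eq:G} at zero lag, so that $R=G(0)I$. Take expectations in \eqref{eq:gain} and \eqref{eq:key}, recalling that $S$ is independent of $(S_{-1},D)$, and then apply \eqref{eq:new}:
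\begin{align*}
G(\Delta)&\le\frac{R+\Delta\,p\,\EX|f'(S)|}{I+\Delta(1-p)}\\
&\le\frac{G(0)I+\Delta(1-p)G(0)}{I+\Delta(1-p)}=G(0).
\end{align*}
Finally, \eqref{eq:PCK} implies \eqref{eq:new}, since
\begin{align*}
p\,\EX|f'(S)|&\le\sqrt{p\,\EX[f'(S)^2]}\\
&\le(1-p)\frac{\EX[f(S+S_{-1})]}{\EX[D+S+c]}\le(1-p)G(0).
\end{align*}
The first step uses $p\le\sqrt p$ and $(\EX|X|)^2\le\EX[X^2]$, and the last uses $W_0\le S_{-1}$.
\end{proof}

Condition \eqref{eq:new} has a direct meaning. A fraction $p$ of the jobs would have waited, and each unit of lag raises their mean reward by at most $\EX|f'(S)|$. For the other jobs the lag is pure idle time, which costs $G(0)$ per unit.

The factors $p$ and $1-p$ in \eqref{eq:new} cannot be improved. Suppose that $f$ is affine with slope $-L$ on an interval $[0,b)$ that contains $S+S_{-1}$ almost surely. Put $m(\Delta)=\EX[W_0-W_\Delta]=\EX[\min(\Delta,W_0)]$. Then
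\[
G(\Delta)=\frac{R+L\,m(\Delta)}{I+\Delta-m(\Delta)},
\]
so $G(\Delta)\le G(0)$ forces $L\,m(\Delta)\le(\Delta-m(\Delta))G(0)$. By bounded convergence, $m(\Delta)/\Delta\to p$ as $\Delta\downarrow0$. Hence \eqref{eq:new} is necessary for zero lag to be optimal in this case.

Under its tail assumption, the argument in \cite{PCK} also shows that $G$ is monotone. This is not part of the theorem stated there, but it too follows from Theorem~\ref{thm:main}. Note that the tail assumption of the March version implies \eqref{eq:tail} with $c=1$.

\begin{corollary}
\label{cor:mono}
Let $f$ be as in Theorem~\ref{thm:main}. If \eqref{eq:PCK} and \eqref{eq:tail} hold with the same $c\ge0$, then $G$ is non-increasing.
\end{corollary}

\begin{proof}
Fix $x\ge0$. Replacing $D$ by $D+x$ turns $G(\cdot)$ into $G(x+\cdot)$ and $p$ into $p_x=\PR(S-D>x)\le p$. We have $p_x\le\sqrt p$, and \eqref{eq:tail} gives $xp_x\le x\sqrt{p_x}\le c\sqrt p$. Thus $p_x\EX[D+x+S]\le\sqrt p\,\EX[D+S+c]$. By \eqref{eq:PCK} and $W_x\le S_{-1}$,
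\begin{align*}
p_x\,\EX|f'(S)|&\le(1-p)\frac{\EX[f(S+S_{-1})]}{\EX[D+x+S]}\\
&\le(1-p_x)G(x).
\end{align*}
This is \eqref{eq:new} for the delay $D+x$, so $G(x+\Delta)\le G(x)$ for all $\Delta\ge0$.
\end{proof}

\subsection{Exponential and polynomial functions $f(T)$}
The exponential reward models decoherence, and the polynomial reward is used in \cite{PCK} for sensing and customer service. Both are convex. The two corollaries of \cite{PCK} are condition \eqref{eq:PCK} written out for these rewards, so they follow from Theorem~\ref{thm:main} with no tail assumption. Using \eqref{eq:new} gives weaker conditions. We write $M_X(a)=\EX[e^{aX}]$.

\begin{corollary}
\label{cor:exp}
For $f(x)=e^{-\kappa x}$ with $\kappa>0$, the reward $G$ attains its global maximum at $\Delta=0$ if
\begin{equation}
\label{eq:exp}
\kappa\,p\,\EX[\max(S,D)]\le(1-p)\,M_{W_0}(-\kappa).
\end{equation}
\end{corollary}

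\begin{proof}
Here $\EX|f'(S)|=\kappa M_S(-\kappa)$. Since $D+W_0=\max(S_{-1},D)$,
\[
G(0)=\frac{M_S(-\kappa)\,M_{W_0}(-\kappa)}{\EX[\max(S,D)]}.
\]
So \eqref{eq:exp} is equivalent to \eqref{eq:new}.
\end{proof}

\begin{corollary}
\label{cor:poly}
For $f(x)=(x+1)^{-\gamma}$ with $\gamma>0$, the reward $G$ attains its global maximum at $\Delta=0$ if
\begin{multline*}
\gamma\,p\,\EX[D+S]\,\EX[(S+1)^{-\gamma-1}]\\
\le(1-p)\,\EX[(S+S_{-1}+1)^{-\gamma}].
\end{multline*}
\end{corollary}

\begin{proof}
We have $|f'(x)|=\gamma(x+1)^{-\gamma-1}$ and $G(0)\ge\EX[f(S+S_{-1})]/\EX[D+S]$. So the hypothesis implies \eqref{eq:new}.
\end{proof}

\subsection{Non-convex function $f(T)$}
Condition \eqref{eq:PCK} involves the slope of $f$ only at the service time. A non-convex reward can be flat there and fall sharply just afterwards.

\begin{proposition}
\label{prop:counter}
There are bounded $S$ and $D$ and a positive, non-increasing, continuously differentiable $f$ such that \eqref{eq:PCK} holds for every $c\ge0$ and \eqref{eq:tail} holds with $c=1$, but $G(1)>G(0)$.
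\end{proposition}

\begin{proof}
Let $S\equiv1$, let $D$ be uniform on $[0,2]$, and let
\[
f(x)=\exp\bigl(-16\max(x-1,0)^2\bigr).
\]
Then $p=1/2$ and $f'(S)=0$, so \eqref{eq:PCK} holds for every $c$. Also $\PR(S-D>x)=0$ for $x\ge1$, so \eqref{eq:tail} holds with $c=1$.

With lag $1$ no job waits, and $G(1)=f(1)/2=1/2$. With no lag, $W_0$ has mass $1/2$ at $0$ and density $1/2$ on $(0,1)$. Thus $\EX[W_0]=1/4$ and
\[
G(0)=\frac25\Bigl(1+\int_0^1e^{-16w^2}dw\Bigr)
<\frac25\Bigl(1+\frac{\sqrt\pi}{8}\Bigr)<\frac12.\qedhere
\]
\end{proof}

Adding $\varepsilon e^{-x}$ to $f$, for small $\varepsilon>0$, gives a strictly decreasing counterexample with $c=1$, because \eqref{eq:PCK} and $G(1)>G(0)$ both hold strictly above.

The proof of Theorem~\ref{thm:main} does apply without convexity if the slope is controlled at every waiting time.

\begin{proposition}
\label{prop:lip}
Let $f$ be non-negative and non-increasing, and suppose that $h(w)=\EX[f(S+w)]$ is $L$-Lipschitz on $[0,\infty)$. If $pL\le(1-p)G(0)$, then $G$ attains its global maximum at $\Delta=0$.
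\end{proposition}

\begin{proof}
By independence, the numerator of \eqref{eq:G} is $\EX[h(W_\Delta)]$. By \eqref{eq:key}, it is at most $R+\Delta pL\le G(0)(I+\Delta(1-p))$, and the denominator is at least $I+\Delta(1-p)$.
\end{proof}

\section{Numerical Results}
\label{sec:numerical}
We compare the conditions in a case where the exact answer is available. Let $S$ and $D$ be exponential with means $1$ and $1/3$, close to the values simulated in \cite{PCK}, and let $f(x)=e^{-\kappa x}$. Then $p=3/4$ and $\PR(W_\Delta>x)=\frac34e^{-\Delta-x}$ for $x\ge0$. The smallest $c$ allowed by \eqref{eq:tail} is $2/e$.

Condition \eqref{eq:PCK} becomes
\[
\Bigl(\frac43+c\Bigr)\frac{\kappa(1+\kappa)^2}{\sqrt{1+2\kappa}}\le\frac1{2\sqrt3},
\]
and condition \eqref{eq:new}, in the form \eqref{eq:exp}, becomes $13\kappa(1+\kappa)\le4+\kappa$. The reward itself is given by
\[
(1+\kappa)\,G(\Delta)=
\frac{1-\frac{3\kappa}{4(1+\kappa)}e^{-\Delta}}{\Delta+\frac13+\frac34e^{-\Delta}}.
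\]
On the right, the numerator $a(\Delta)$ is concave, the denominator $b(\Delta)$ is convex, and both are positive. Hence $a(\Delta)b(0)-a(0)b(\Delta)$ is concave and vanishes at $0$. It is non-positive on $[0,\infty)$ exactly when its derivative at $0$ is non-positive, that is, when $13\kappa\le4+\kappa$. Table~\ref{tab:compare} lists the resulting thresholds.

\begin{table}[!t]
\caption{Largest decoherence rate for which zero lag is certified optimal (exponential $S$ and $D$ with means $1$ and $1/3$)}
\label{tab:compare}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|}
\hline
\textbf{Condition} & \textbf{Largest $\kappa$ (rounded)}\\
\hline
Condition \eqref{eq:PCK} of \cite{PCK}, $c=1$ & $0.111$\\
\hline
Condition \eqref{eq:PCK} of \cite{PCK}, $c=2/e$ & $0.123$\\
\hline
Condition \eqref{eq:new} & $0.260$\\
\hline
Exact threshold & $0.333$\\
\hline
\end{tabular}
\end{table}

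\section{Conclusion}
\label{sec:conclusion}
For convex rewards, the no-lag theorem of \cite{PCK} follows from the pathwise bound \eqref{eq:key} and a comparison of two fractions. This argument removes the tail assumption and weakens the sufficient condition. For non-convex rewards the original condition is not sufficient, and a Lipschitz condition can be used in its place. All of these results concern deterministic lags in a two-slot buffer. In a larger buffer a wait depends on several earlier jobs, and it would be interesting to find an analogue of \eqref{eq:key} there.

\appendix[Derivation of the Reward Rate]
Job $i+1$ arrives $\Delta+D_{i+1}$ time units after job $i$ enters service. It therefore waits $\max(S_i-D_{i+1}-\Delta,0)$, which is \eqref{eq:W}. The time between the two service starts is $\max(S_i,\Delta+D_{i+1})$. These times are i.i.d., with finite positive mean $\mu=\Delta+\EX[D]+\EX[W_\Delta]$. The number $N(t)$ of jobs completed by time $t$ differs by at most one from the number of service starts. So $N(t)/t\to1/\mu$ almost surely, by the strong law of large numbers.

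The reward of job $i+1$ is a bounded function of $(S_i,D_{i+1},S_{i+1})$. Apart from the first job, the even-numbered rewards are therefore i.i.d., and so are the odd-numbered ones. Applying the strong law to each subsequence shows that the average reward per job tends to $\EX[f(S+W_\Delta)]$ almost surely. The product of the two limits is \eqref{eq:G}.

\end{document}
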